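# A SHORT PROOF OF THE LUU–OETTLI NECESSARY CONDITION FOR A MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary optimality condition of order $k$ given by Luu and Oettli for a nonsmooth minimax problem with compact index sets and uniform upper approximations is deduced from a single first-order estimate. The proof uses only part of their hypotheses, and shows that for $k\geqslant 2$ these hypotheses cannot all hold at a local minimiser.

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ G(x)\leqslant 0\},\qquad F:=\sup_{\alpha\in Q}f_\alpha,\quad G:=\sup_{\beta\in B}g_\beta,$$

in which $C$ is a subset of a normed space $X$ and the $f_\alpha$, $g_\beta$ map $X$ into $\mathbb R$. The main result of Luu and Oettli [5, Theorem 2.4] is a necessary condition of order $k$ for (P), stated in terms of approximations which need not be homogeneous. Their proof, the only one known to us, builds on their first-order work [4]. It uses a regularity condition in the style of [3] to replace a descent direction by a very short one, which satisfies a system of inequalities for every index and every order.

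In this note the direction is kept fixed. The step length already makes the inactive indices harmless, and all terms beyond the first order can be absorbed into the error. The auxiliary directions, the system of inequalities and half of the regularity condition then drop out.

Two ingredients are borrowed. The separate treatment of nearly active indices is the classical device behind Danskin's theorem [2]; it appears in [5] and, for example, in the proof of [1, Theorem 2.1]. The closing density argument is essentially the opening step of the proof in [5]. No result from these papers is assumed.

## 2. Necessary Optimality Conditions

We state the setting of [5] in full, with the same numbering. The index sets $Q$ and $B$ are nonempty compact topological spaces, $x_0$ is feasible for (P), and $f_\alpha(x_0)$, $g_\beta(x_0)$ are upper semicontinuous in $\alpha$, $\beta$. Thus $F(x_0)$ and $G(x_0)$ are finite, and the active sets

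$$Q_0:=\{\alpha\in Q\mid f_\alpha(x_0)=F(x_0)\},\qquad B_0:=\{\beta\in B\mid g_\beta(x_0)=G(x_0)\}$$

are nonempty and compact. The contingent cone $K_C(x_0)$ consists of those $d\in X$ for which there are $d_n\to d$ and $t_n\downarrow0$ with $x_0+t_nd_n\in C$.

Fix integers $k,p\geqslant1$ and functions $\varphi_\alpha^{(i)},\psi_\beta^{(j)}:X\to\mathbb R$, where $1\leqslant i\leqslant k$ and $1\leqslant j\leqslant p$.

**Assumption 2.1.** *For all $i$ and $j$:*

(a) *$\varphi_\alpha^{(i)}(0)=\psi_\beta^{(j)}(0)=0$ for all $\alpha$, $\beta$.*

(b) *For each $d\in K_C(x_0)$, $\varphi_\alpha^{(i)}(d)$ is continuous in $\alpha$ and $\psi_\beta^{(j)}(d)$ is continuous in $\beta$.*

(c) *Whenever $d_n\to d$,*

$$\liminf_{n\to\infty}\big[\varphi_\alpha^{(i)}(d_n)-\varphi_\alpha^{(i)}(d)\big]\leqslant0,\qquad \liminf_{n\to\infty}\big[\psi_\beta^{(j)}(d_n)-\psi_\beta^{(j)}(d)\big]\leqslant0,$$

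*uniformly in $\alpha$ and $\beta$, respectively.*

(d) *$\max_{\alpha\in Q_0}\varphi_\alpha^{(k)}(d)$ is upper semicontinuous in $d$.*

**Basic Assumption 2.2.** *Whenever $d_n\to d$, $t_n\downarrow0$ and $x_n:=x_0+t_nd_n\in C$,*

$$\liminf_{n\to\infty}\frac1{t_n^k}\Big[f_\alpha(x_n)-f_\alpha(x_0)-\sum_{i=1}^{k-1}t_n^i\varphi_\alpha^{(i)}(d_n)\Big]\leqslant\varphi_\alpha^{(k)}(d)\quad\textit{uniformly in }\alpha,$$

$$\liminf_{n\to\infty}\frac1{t_n^p}\Big[g_\beta(x_n)-g_\beta(x_0)-\sum_{j=1}^{p-1}t_n^j\psi_\beta^{(j)}(d_n)\Big]\leqslant\psi_\beta^{(p)}(d)\quad\textit{uniformly in }\beta.$$

Here "$\liminf a_n(\alpha)\leqslant b(\alpha)$ uniformly in $\alpha$" has the meaning used in the proof in [5]: for each $\varepsilon>0$ there are infinitely many $n$ such that $a_n(\alpha)\leqslant b(\alpha)+\varepsilon$ for all $\alpha$. In 2.1(c) and 2.2 this inequality then holds for *all large* $n$, since otherwise the exceptional $n$ would give a subsequence violating the same assumption.

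Put

$$M(x_0):=\Big\{d\in K_C(x_0)\ \Big|\ \max_{\alpha\in Q_0}\varphi_\alpha^{(i)}(d)\leqslant0\ \ (1\leqslant i<k),\quad \max_{\beta\in B_0}\psi_\beta^{(j)}(d)\leqslant0\ \ (1\leqslant j\leqslant p)\Big\},$$

and let $\widetilde M(x_0)$ be the set obtained by making these bounds on the maxima strict. For $V\subseteq Q$ and $W\subseteq B$, let $\mathcal C(V,W)$ be the set of $d\in K_C(x_0)$ with $\varphi_\alpha^{(i)}(d)<0$ and $\psi_\beta^{(j)}(d)<0$ for all $\alpha\in V$, $\beta\in W$ and all $i$, $j$.

**Regularity Condition 2.3.**

(i) *If $V\supseteq Q_0$ and $W\supseteq B_0$ are closed and $\mathcal C(V,W)\neq\emptyset$, then $0\in\operatorname{cl}\mathcal C(V,W)$.*

(ii) $M(x_0)\subseteq\operatorname{cl}\widetilde M(x_0)$.

The theorem of Luu and Oettli asserts (2) below at a local minimiser, under the whole of 2.1, 2.2 and 2.3. We prove it without 2.1(a), 2.1(d) and 2.3(i).

**Theorem 2.4.** *Suppose that $x_0$ is a local minimiser for* (P) *and that* 2.1(b), 2.1(c) *and* 2.2 *hold. Then no $d\in K_C(x_0)$ satisfies both*

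$$\max_{\alpha\in Q_0}\varphi_\alpha^{(1)}(d)<0\quad\textit{and}\quad\max_{\beta\in B_0}\psi_\beta^{(1)}(d)<0.\tag{1}$$

*If* 2.3(ii) *holds as well, then*

$$\max_{\alpha\in Q_0}\varphi_\alpha^{(k)}(d)\geqslant0\qquad\forall\,d\in M(x_0).\tag{2}$$

**Proof:** Suppose that $d\in K_C(x_0)$ satisfies (1). Take $x_n=x_0+t_nd_n\in C$ with $d_n\to d$ and $t_n\downarrow0$, and fix $\varepsilon>0$ with $\varphi_\alpha^{(1)}(d)<-3\varepsilon$ on $Q_0$. By 2.1(b) and compactness, the numbers $|\varphi_\alpha^{(i)}(d)|$ have a common bound $L$. So for large $n$ and all $\alpha\in Q$,

$$f_\alpha(x_n)-f_\alpha(x_0)\ \leqslant\ \sum_{i=1}^kt_n^i\big(\varphi_\alpha^{(i)}(d)+\varepsilon\big)\ \leqslant\ t_n\big(\varphi_\alpha^{(1)}(d)+2\varepsilon\big).\tag{3}$$

The first inequality comes from 2.2 and 2.1(c), and the second from $(L+\varepsilon)\sum_{i=2}^k t_n^i=o(t_n)$.

The set $A:=\{\alpha\in Q\mid\varphi_\alpha^{(1)}(d)\geqslant-3\varepsilon\}$ is compact and disjoint from $Q_0$. By upper semicontinuity there is $\eta>0$ with $f_\alpha(x_0)\leqslant F(x_0)-\eta$ on $A$. Hence (3) gives

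$$f_\alpha(x_n)-F(x_0)\leqslant\begin{cases}-\varepsilon t_n&\text{if }\alpha\notin A,\\ -\eta+(L+2\varepsilon)t_n&\text{if }\alpha\in A.\end{cases}$$

For large $n$ both bounds are negative, and neither depends on $\alpha$, so $F(x_n)<F(x_0)$. The same argument applied to $g_\beta$ and $\psi_\beta^{(j)}$ gives $G(x_n)<G(x_0)\leqslant0$ for large $n$. As $x_n\to x_0$, this contradicts local minimality.

Now assume 2.3(ii), and suppose that (2) fails at some point of $M(x_0)$. This point is a limit of points of $\widetilde M(x_0)$, so by 2.1(c) some $d\in\widetilde M(x_0)$ has $\max_{\alpha\in Q_0}\varphi_\alpha^{(k)}(d)<0$. Together with the inequalities defining $\widetilde M(x_0)$, this shows that $d$ satisfies (1), which is impossible. ∎

## 3. The Role of the Hypotheses

Nothing in this section is needed for the proof above. We first record what that proof reveals about the regularity condition.

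**Corollary 3.1.** *Suppose that $x_0$ is a local minimiser for* (P) *and that* 2.1(b), 2.1(c) *and* 2.2 *hold. Then* 2.3(i) *holds automatically. If $k\geqslant2$, then $\widetilde M(x_0)=\emptyset$; if in addition* 2.1(a) *holds, then* 2.3(ii) *fails.*

**Proof:** Any element of $\mathcal C(V,W)$ with $V\supseteq Q_0$ and $W\supseteq B_0$ would satisfy (1). So would any element of $\widetilde M(x_0)$ when $k\geqslant2$. By Theorem 2.4 these sets are empty. Finally, $0\in K_C(x_0)$, so 2.1(a) gives $0\in M(x_0)$. ∎

For $k\geqslant2$, therefore, [5, Theorem 2.4] is true but vacuous. The same applies to our assertion (2), since 2.3(ii) then forces $M(x_0)=\emptyset$. For $k=1$ the hypotheses can be met: take $X=C=\mathbb R$, $x_0=0$, $p=1$ and single functions $f(x)=\varphi^{(1)}(x)=x$, $g(x)=\psi^{(1)}(x)=-x$.

One cannot obtain a higher-order condition by simply deleting 2.3(ii).

**Example 3.2:** Let $X=C=\mathbb R^2$ and $x_0=0$, with single functions $f(u,v)=v-u^2$ and $g=-f$. Then $x_0$ is a minimiser. For $k=2$ and $p=1$, assumptions 2.1, 2.2 and 2.3(i) hold with

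$$\varphi^{(1)}(u,v)=v,\qquad\varphi^{(2)}(u,v)=-u^2,\qquad\psi^{(1)}(u,v)=-v.$$

However, $(1,0)\in M(x_0)$ and $\varphi^{(2)}(1,0)=-1$.

Nor can the uniformity in 2.2 be read pointwise.

**Example 3.3:** Let $X=C=\mathbb R$, $x_0=0$, $Q=[0,1]$ and $k=p=1$, with the single constraint function $g(x)=-x$. Put $f_0(x)=-x$ and $f_\alpha(x)=-x+2\max\{x-\alpha,0\}$ for $\alpha>0$. Then $F(x)=|x|$, so $x_0$ is a minimiser. With $\varphi_\alpha^{(1)}(d)=\psi^{(1)}(d)=-d$, conditions 2.1 and 2.3 hold, and the inequalities in 2.2 hold for each index separately. Yet (2) fails at $d=1$.
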